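# Doppler Robust Radar Codes with a PAR Constraint: A Constant Approximation Bound under Bounded Diagonal Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the design of a radar code of length $N$ that maximizes the worst case Signal to Noise Ratio (SNR) over all Doppler shifts, under an energy constraint and a bound $\gamma$ on the Peak to Average power Ratio (PAR). De Maio, Huang, Piezzo, Zhang and Farina gave a Semidefinite Programming (SDP) relaxation of this problem, but no approximation bound. We prove a bound that is independent of $N$ and of the condition number of the disturbance covariance.

We assume that no diagonal entry of the inverse covariance exceeds $K$ times the average one, and that $N$ is large. A randomized polynomial time algorithm then attains a fraction of the SDP value that depends only on $K$ and $\gamma$. For $\gamma>1$ this holds for every $M$-ary phase alphabet, $M\ge2$. For $\gamma=1$ it holds for continuous phases and for $M$ above a constant. These unimodular codes can also obey a similarity constraint with any unimodular reference code of bounded normalized mean square SNR, with constants that then depend on the tolerance too. Without an assumption on the covariance, the relaxation gap is unbounded.

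Using the recently proved Komlós theorem, we also show that flat polynomials of large degree exist with arbitrarily prescribed coefficient moduli, provided that their peak to average ratio is bounded. The guaranteed fractions are very small, so the results are of a theoretical nature.

**Index Terms:** Radar Waveform Design, Doppler Robustness, Semidefinite Programming Relaxation, Approximation Bound, Flat Polynomials, Discrepancy.

## I. Introduction

A radar that does not know the target velocity needs a code with no blind Doppler frequency. The code must also suit the transmitter, which limits the PAR and often the phase alphabet. De Maio, Huang, Piezzo, Zhang and Farina [1] treated these requirements for colored Gaussian disturbance. For a known Doppler shift, they proved that SDP relaxation and randomization have the approximation bound $\pi/4$. For an unknown shift, they proposed two algorithms (their Algorithms 2 and 4) supported by simulations only. They also left open the addition of a similarity constraint.

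The missing bound is tied to a classical problem. If the inverse covariance is close to the all-one matrix, the worst case SNR is essentially $\min_{|z|=1}|\sum_kc_kz^k|^2$. A constant approximation bound must then produce unimodular polynomials of modulus at least a constant times $\sqrt N$ on the whole circle. This is the lower half of Littlewood's flatness problem [4]. A general covariance replaces the coefficients $c_k$ by $c_kv_k$, where the $v_k$ are given vectors. The known constructions rely on chirps, recursions or symmetries, which such vectors destroy.

We solve this vector problem when the largest of the squared norms $\|v_k\|^2$ is at most a fixed multiple of their average and $N$ is large (Theorem 2.2). The algorithm builds a potential that has a direction of negative curvature whenever the code has a deep Doppler null, and follows such directions until none is left. For scalar $v_k$, a second construction bounds the modulus from above as well (Theorem 5.1).

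Section II formulates the problems and states the main result. Sections III and IV give the algorithms, and Section V treats two-sided flatness. Section VI examines the scope of the guarantee, and Section VII concludes. The longer proofs are in the Appendix.

### A. Notation

We write $j=\sqrt{-1}$ and $\langle x,y\rangle=y^Hx$. The Euclidean norm is $\|x\|$, and $\odot$ is the entrywise product. For a scalar or vector function $F$ on the circle, $\|F\|_q$ is its $L^q$ norm with respect to $d\theta/2\pi$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the parameters $K$ and $\varepsilon$ below. Throughout, $N$ is sufficiently large in terms of these parameters.

Let $\Gamma$ be the set of multiples of $2\pi/(8N)$. For a trigonometric polynomial $F$ of degree at most $N$ with values in a normed space, Bernstein's inequality states that $\|F'\|_q\le N\|F\|_q$. It implies
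$$\|F\|_\infty\le2\max_{\theta\in\Gamma}\|F(\theta)\|,\qquad \|F\|_\infty\lesssim N^{1/4}\|F\|_4.\tag{1}$$

## II. System Model and Formulation of the Problems

As in [1], the radar observes $\alpha\,c\odot p$ in circular Gaussian disturbance with covariance $\mathbf M\succ0$. Here $c\in\mathbb C^N$ is the code, $p_k=e^{j2\pi k\nu}$, and $\nu$ is the normalized Doppler frequency. The SNR is $|\alpha|^2S_c(\nu)$, where
$$S_c(\nu)=(c\odot p)^H\mathbf M^{-1}(c\odot p).$$
The robust PAR constrained Waveform Design Problem (WDP) is
$$\max_c\ \min_{\nu\in[0,1]}S_c(\nu)\quad\text{s.t.}\quad\|c\|^2=N,\qquad |c_k|^2\le\gamma,\ \ k=1,\dots,N.\tag{2}$$
Its phase quantized version requires *$M$-ary phases*, that is, $\arg c_k\in(2\pi/M)\mathbb Z$. The SDP relaxation replaces $cc^H$ by a matrix $C\succeq0$, and we denote its value by $v_{\rm SDP}$. The *diagonal spread* of an instance is
$$\frac{N\max_k(\mathbf M^{-1})_{kk}}{\operatorname{tr}\mathbf M^{-1}}.$$
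It compares the SNR of the best single pulse with that of an average pulse.

**Proposition 2.1:** If the diagonal spread is at most $K$, then
$$\operatorname{tr}\mathbf M^{-1}\le v_{\rm SDP}\le\min(\gamma,K)\operatorname{tr}\mathbf M^{-1}.$$

*Proof:* The feasible point $C=I$ gives the first inequality. For any feasible $C$, the minimum over $\nu$ is at most the average over $\nu$, which equals $\sum_k(\mathbf M^{-1})_{kk}C_{kk}$. ∎

**Theorem 2.2:** For every $K\ge1$ and $\varepsilon\in(0,1/2]$ there are $\delta>0$, $N_0$ and $M_0$ with the following property. Let $N\ge N_0$, and let $\mathbf M\succ0$ have diagonal spread at most $K$. A randomized algorithm with expected polynomial running time finds a code with $\|c\|^2=N$ and
$$\min_{\nu\in[0,1]}S_c(\nu)\ \ge\ \delta\operatorname{tr}\mathbf M^{-1}\ \ge\ \frac{\delta}{K}\,v_{\rm SDP}.\tag{3}$$
The code can be required to be of either of the following kinds.

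(i) It has PAR at most $1+\varepsilon$ and $M$-ary phases, for any prescribed $M\ge2$.

(ii) It is unimodular with $M$-ary phases, for any prescribed $M\ge M_0$. If a unimodular reference code $b$ is given with
$$\int_0^1S_b(\nu)^2\,d\nu\le K(\operatorname{tr}\mathbf M^{-1})^2,\tag{4}$$
then the code can also be required to satisfy $\max_k|c_k-b_k|\le\varepsilon$.

Quantized codes are feasible for the unquantized problem, so the theorem covers (2) for every $\gamma\ge1$. Running times count arithmetic operations. The theorem relates to earlier work as follows.

1) The robust designs of [1], [2] come without an approximation bound. For the minimum of $n$ positive semidefinite forms under an energy constraint, Gaussian randomization has a guarantee of order $1/n$ [3]. Problem (2) has a continuum of forms.

2) Ball's complex plank theorem [10] keeps finitely many linear forms away from zero on the Euclidean sphere. It does not control the PAR or the values between Doppler samples.

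3) For equal scalar weights, flat polynomials are known with unimodular coefficients [5], with roots of unity of a fixed order [6], and with signs [7]. Those of [5] are ultraflat, and a recent preprint [8] obtains ultraflatness with signs. These results are sharper for that instance, but they do not cover general weights or vectors.

Several ideas below are borrowed. Proving that an extremal point avoids a family of slabs goes back to Bang [9]; see also [10], [11]. Projecting a Gaussian vector onto a convex set is Rothvoss's method in discrepancy theory [12]. Discrepancy rounding to roots of unity follows Beck [6].

## III. Robust PAR Constrained WDP

Put $A=\mathbf M^{-1}/\operatorname{tr}\mathbf M^{-1}$, let $v_k$ be the columns of $A^{1/2}$, and define
$$f_c(\theta)=\sum_{k=1}^Nc_ke^{jk\theta}v_k.$$
Then $S_c(\nu)=\|f_c(2\pi\nu)\|^2\operatorname{tr}\mathbf M^{-1}$. We only use $A=\sum_kv_kv_k^H\succeq0$, $\operatorname{tr}A=1$ and $\|v_k\|^2\le K/N$. By Parseval's identity, for every $y\in\mathbb C^N$,
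$$\|f_y\|_2^2\le\min\Big(\frac KN\|y\|^2,\ \max_k|y_k|^2\Big).\tag{5}$$

We look for a code $c_k=b_k\varphi(x_k)$ with $x\in[-1,1]^N$, in one of two cases.

- **Phase case:** $\varphi(x)=e^{j\varepsilon x}$, and $b$ is either a reference code satisfying (4) or a vector of independent uniform signs.
- **Amplitude case:** $\varphi(x)=1+\varepsilon x$, and the $b_k$ are independent uniform $M$-th roots of unity, $M\ge2$.

In both cases $\beta=E[b]$ satisfies $\|f_\beta\|_4^4\le K$.

### A. Approximation algorithm via negative curvature descent

We bound $\|f_c(\theta)\|$ from below through two inner products. One is with a polynomial $h(\theta)$ built from the small eigenvalues of $A$. The other is with a fixed vector $u$ built from the large eigenvalues, and it will be kept away from zero wherever the first one fails.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $A$. Let $r$ be the least index with $\lambda_1+\dots+\lambda_r\ge1/2$, and put $\mu=1/r$. Let $P$ project onto the eigenvectors $1,\dots,r$, and let $\Pi$ project onto the eigenvectors $r,\dots,N$. Then
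$$\operatorname{tr}(PA)\ge\tfrac12,\qquad\operatorname{tr}(\Pi A)\ge\tfrac12,\qquad\Pi A\Pi\preceq\mu I.\tag{6}$$

**Proposition 3.1:** Draw $u\sim\mathcal N_{\mathbb C}(0,\mu P)$ and put $a_k=\langle v_k,u\rangle$. With probability at least $1/16$,
$$\|u\|\lesssim1,\qquad\|a\|^2\lesssim\mu,\qquad\|\langle f_\beta,u\rangle\|_4^4\lesssim\mu^2,$$
and one can partition the indices into sets $\mathcal I$ and $\mathcal J$ with
$$\sum_{k\in\mathcal I}\|\Pi v_k\|^2\ge\frac14,\qquad\sum_{k\in\mathcal J}|a_k|^2\ge\frac\mu{64},\qquad\max_{k\in\mathcal J}|a_k|^2\lesssim\frac\mu N.$$

*Proof:* See Appendix A. ∎

Fix such $u,\mathcal I,\mathcal J$. Draw $b$ and, independently, $\xi\sim\mathcal N_{\mathbb C}(0,I)$. Set
$$x^0_k=\tfrac14\sin(\Re\xi_k),\qquad c^0_k=b_k\varphi(x^0_k),\qquad\tau_k=b_k\varphi'(x_k^0).$$
Note that $|\tau_k|=\varepsilon$. For $k\in\mathcal J$ put $w_k=\tau_ka_k$, and define
$$W=\sum_{\mathcal J}|w_k|^2,\qquad g_1(\theta)=\frac1W\sum_{\mathcal J}|w_k|^2e^{jk\theta},\qquad g_2(\theta)=\frac1W\sum_{\mathcal J}w_k^2e^{jk\theta}.$$
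Both polynomials are bounded by 1 and have derivative bounded by $N$. Also $g_1(0)=1$.

For each frequency $\omega$, define real *test vectors* $t^{(1)}(\omega),t^{(2)}(\omega)$, supported on $\mathcal J$, by
$$t^{(1)}_k+jt^{(2)}_k=\overline{w_k}\,e^{-jk\omega}/W,$$
and put $d^{(i)}(\omega)=\tau\odot t^{(i)}(\omega)$. We have
$$|t_k^{(i)}|^2\lesssim\frac1{N\mu},\qquad\|t^{(i)}\|^2\lesssim\frac1\mu.\tag{7}$$
The responses $\Phi_i(\theta)=\langle f_{d^{(i)}(\omega)}(\theta),u\rangle$ are
$$\Phi_1=\frac{g_1(\theta-\omega)+g_2(\theta+\omega)}2,\qquad\Phi_2=\frac{g_1(\theta-\omega)-g_2(\theta+\omega)}{2j}.\tag{8}$$

For $y\in\mathbb C^{\mathcal I}$ let $H_y(\theta)=\sum_{\mathcal I}b_ky_ke^{jk\theta}\Pi v_k$. Write $d^\pm=d^{(1)}\pm jd^{(2)}$. For a constant $B$, let $Q$ be the convex set of all $y$ such that
$$\|H_y(\omega)\|\le B,\qquad\sqrt N\,\|\langle f_{d^\pm(\omega)},H_y\rangle\|_2\le B\qquad\text{for all }\omega\in\Gamma.\tag{9}$$
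Let $y^\star$ be the point of $Q$ nearest to $\xi_{\mathcal I}$, and define
$$h=H_{y^\star},\qquad m=\int_0^{2\pi}\langle f_{c^0}(\theta),h(\theta)\rangle\frac{d\theta}{2\pi}.$$

**Proposition 3.2:** For a suitable $B\lesssim1$, the following hold together with probability at least $1/2$:

(a) $\|h\|_\infty\lesssim1$, and $\|\langle f_{d^{(i)}(\omega)},h\rangle\|_2^2\lesssim1/N$ for all $\omega$ and $i=1,2$;

(b) $|m|\gtrsim1$;

(c) $\|\langle f_{c^0},u\rangle\|_4^4+\|\langle f_{c^0},h\rangle-m\|_4^4\lesssim\mu^2$;

(d) in the phase case, $\|g_2\|_\infty\le1-\kappa$ for a constant $\kappa=\kappa(\varepsilon)\in(0,1/2]$; in the amplitude case, $\|\langle f_{c^0},u\rangle\|_\infty\lesssim\sqrt{\mu\log N}$.

*Proof:* See Appendix B. ∎

Fix such a draw. For any code $c$, put
$$z(\theta)=\langle f_c(\theta),u\rangle,\qquad\rho(\theta)=20\Big(\frac{\langle f_c(\theta),h(\theta)\rangle}m-1\Big).$$
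Our goal is the following alternative:
$$\text{for every }\theta,\qquad|\rho(\theta)|\le10\quad\text{or}\quad|z(\theta)|\gtrsim1.\tag{10}$$
By (1), (b) and (c), there is a constant $c_*>0$ such that $c^0$ already has $\|\rho\|_\infty\le10$ when $\mu<c_*N^{-1/2}$. We may therefore assume $\mu\ge c_*N^{-1/2}$.

The two responses in (8) may be nearly collinear on the set
$$D=\{\omega:\ |g_2(2\omega)|>1-\kappa\}.$$
In the phase case $D$ is empty, and we put $x^1=x^0$. In the amplitude case it need not be empty, for instance when $A$ and $b$ are real. We protect it in advance.

**Proposition 3.3:** In the amplitude case there is a constant $\kappa\in(0,1/2]$ for which one can find $x^1\in[-1/2,1/2]^N$ with the following properties. The vector $x^1-x^0$ is $\mu\sqrt N$ times a combination of boundedly many test vectors with bounded real coefficients. The code $b_k\varphi(x_k^1)$ has $|z|\gtrsim\mu\sqrt N$ on $D$.

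*Proof:* See Appendix C. ∎

For $s\in\mathbb R^{\mathcal J}$, extended by zero on $\mathcal I$, consider the code
$$c_k(s)=b_k\varphi\big(x_k^1+\tfrac12\sin2s_k\big),$$
and let $X(\theta;s)=(z,\ z'/N,\ \rho,\ \rho'/N)\in\mathbb C^4$ be formed from it. Let $\chi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\chi''(y)=\min(y,1)$ for $y\ge0$. For constants $\sigma\in(0,1]$ and $L\ge1$, put $|z|_\sigma=(|z|^2+\sigma^2)^{1/2}$ and
$$G(X)=16\chi\big(\|X\|-\tfrac12\big)-\chi\big(\|X\|+|z|_\sigma-2\big),$$
$$\Psi(s)=\int_0^{2\pi}G(X(\theta;s))\frac{d\theta}{2\pi}+\frac{L\mu}N\|s\|^2.$$
The curvature of $G$ is bounded above. It is very negative in the $z$ coordinate where $z$ is small and $X$ is not.

> **Algorithm 1: Descent procedure for problem (2)**
>
> **Input:** $\mathbf M$, $K$, $\varepsilon$, the case, and the reference code or alphabet size.
>
> **Output:** a code $c_k=b_k\varphi(x_k)$ with $x\in[-1,1]^N$.
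>
> 1. Draw $u$ until the conclusions of Proposition 3.1 hold.
> 2. Draw $b,\xi$ and compute $h,m$ until those of Proposition 3.2 hold.
> 3. If $\mu<c_*N^{-1/2}$, return $c^0$. Otherwise form $x^1$ and set $s=0$.
> 4. While $\nabla^2\Psi(s)$ has an eigenvalue below $-\mu/N$, take a short step along a corresponding unit eigenvector $e$, oriented so that $e^T\nabla\Psi(s)\le0$.
> 5. Return $c(s)$.

### B. Approximation bound

**Proposition 3.4:** One has $\Psi\ge0$ and $\Psi(0)\lesssim\mu^2$. There are $L$ and $\sigma$, depending only on $K$ and $\varepsilon$, such that $c(s)$ satisfies (10) whenever
$$\Psi(s)\le\Psi(0)\quad\text{and}\quad\nabla^2\Psi(s)\succeq-\frac\mu NI.$$

*Proof:* See Appendix D. ∎

**Proposition 3.5:** Algorithm 1 runs in expected polynomial time. Its output satisfies
$$\max\big(|\langle f_c(\theta),u\rangle|,\ |\langle f_c(\theta),h(\theta)\rangle|\big)\gtrsim1\qquad\text{for every }\theta,\tag{11}$$
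and hence $\min_\theta\|f_c(\theta)\|\gtrsim1$.

*Proof:* If $|\rho|\le10$, then $|\langle f_c,h\rangle|\ge|m|/2$. Thus (10) implies (11). The last claim follows because $u$ and $h$ are bounded.

We have $\|X\|_\infty\lesssim\sqrt N$, and the first three derivatives of $X$ along unit directions in $s$ are bounded pointwise. So $\nabla^2\Psi$ has a Lipschitz constant $\Lambda\lesssim\sqrt N$. A step of length $\ell=\mu/(N\Lambda)$ decreases $\Psi$ by at least
$$\frac{\mu\ell^2}{2N}-\frac{\Lambda\ell^3}6=\frac{\mu\ell^2}{3N}.$$
Since $\mu\ge1/N$, polynomially many steps suffice.

Each random draw succeeds with constant probability, and success can be checked. The projection onto $Q$ is a convex program with $24N$ quadratic constraints. The estimates we use tolerate inverse polynomial errors, so projections, eigenvectors and integrals are only needed to that accuracy. ∎

## IV. Robust PAR Constrained and Phase Quantized WDP

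In the amplitude case the phases are already quantized. In the phase case we round with Spencer's theorem [17], in the algorithmic form of Lovett and Meka [18].

**Lemma 4.1:** Let $T$ be a real matrix with $N$ columns, $O(N)$ rows and entries in $[-1,1]$. For every $y\in[-1,1]^N$ one can find, in expected polynomial time, $y'\in\{\pm1\}^N$ such that all entries of $T(y'-y)$ are $O(\sqrt N)$.

We use the lemma in the following form. Consider boundedly many sums $\sum_ky_kF_k(\theta)$, where each $F_k$ has degree at most $N$ and $\|F_k\|_\infty\le\eta/\sqrt N$. Then $y$ can be rounded to signs so that each sum changes by $O(\eta)$, uniformly in $\theta$. To see this, take the real and imaginary parts on $\Gamma$ as rows, and apply (1).

Let $\mathcal P_M$ be the closed polygon whose vertices are the $M$-th roots of unity, $M\ge3$.

> **Algorithm 2: Phase quantization**
>
> **Input:** a unimodular code $c$, together with $u$, $h$ and $M$.
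>
> **Output:** a code $\tilde c$ of $M$-th roots of unity.
>
> 1. Replace $c_k$ by $c_k\cos(\pi/M)$, which lies on the inscribed circle of $\mathcal P_M$.
> 2. The tangent to that circle at this point meets $\mathcal P_M$ in a segment. Round every entry to an endpoint of its segment, applying Lemma 4.1 to $\langle f_c,u\rangle$ and $\langle f_c,h\rangle$.
> 3. Every entry now lies on an edge of $\mathcal P_M$. Round it to an endpoint of that edge in the same way.

All these segments have length $O(1/M)$. Hence $\max_k|\tilde c_k-c_k|=O(1/M)$. Steps 2 and 3 change both inner products by $\lesssim1/M$, uniformly in $\theta$.

*Proof of Theorem 2.2:* Run Algorithm 1 with $\varepsilon/8$ in place of $\varepsilon$.

For (i), use the amplitude case and rescale the output to energy $N$. The scale factor is at least $(1+\varepsilon/8)^{-1}$. The PAR is at most $(1+\varepsilon/8)^2/(1-\varepsilon/8)^2\le1+\varepsilon$.

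For (ii), use the phase case and then Algorithm 2. If $M_0$ is large enough, (11) survives the rounding with a smaller constant, and $\max_k|\tilde c_k-b_k|\le\varepsilon$.

In both cases (11) gives the first inequality of (3), and Proposition 2.1 gives the second. ∎

## V. Flat Codes with a Prescribed Amplitude Profile

When $A$ has rank one, $\|f_c\|$ is the modulus of a scalar polynomial with prescribed coefficient moduli. In this case we obtain both halves of Littlewood's flatness property.

**Theorem 5.1:** There is an absolute constant $C$, and for every $K\ge1$ there are $\delta>0$, $N_0$ and $M_0$, such that the following holds. Let $N\ge N_0$ and $M\ge M_0$. Let $a\in\mathbb C^N$ satisfy $\|a\|=1$ and $\max_k|a_k|^2\le K/N$. Then there are $M$-th roots of unity $c_k$ with
$$\delta\le\Big|\sum_{k=1}^Nc_ka_ke^{jk\theta}\Big|\le C\sqrt K\qquad\text{for all }\theta.$$

In particular, for large $N$, every subset of $\{1,\dots,N\}$ of density at least $1/K$ is the spectrum of a flat polynomial with unimodular coefficients.

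The proof corrects the polynomial on one class of short arcs at a time, with decreasing corrections. This is the scheme of Donaldson's quantitative transversality argument [13]. As in [7], discrepancy theory chooses the sign of each correction. We need the Komlós theorem of Guo, Fang and Lu [19, Theorem 1.1]; another proof, with constant 36, is in [20].

**Lemma 5.2:** For any finite family of real vectors of Euclidean norm at most 1, some signed sum has all its entries smaller than $3\sqrt{2\pi}$ in absolute value.

In this section and its proofs, $\lesssim$ depends only on $K$. Put
$$F_c=\sum_kc_ka_ke^{jk\theta},\qquad G_c=\sum_kc_k^2a_k^2e^{jk\theta}.$$
Apply Lemma 4.1 first to choose $c_k^2\in\{\pm1\}$, and then to choose the signs of the $c_k$. This gives an initial code with $\|F_c\|_\infty\le C_0\sqrt K$ and $\sqrt N\|G_c\|_\infty\le C_0K$, where $C_0$ is absolute. Call a unimodular code *admissible* if it satisfies these two bounds with 1 added to each right side.

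**Proposition 5.3:** There is $C_2=C_2(K)\ge1$ such that the following holds for every $\zeta\in(0,1/2]$ and all $N$ large in terms of $K$ and $\zeta$. The circle can be covered by arcs of length at most $1/N$, divided into a number of classes bounded in terms of $K$ and $\zeta$, with this property. Let $c$ be admissible and $0<R\le1$. Assign a complex number $w_i$, $|w_i|\le R$, to each arc $i$ of one class. Then there are signs $\sigma_i$ and a unimodular code $c'$ with
$$\|F_{c'}-F_c\|_\infty+\sqrt N\|G_{c'}-G_c\|_\infty\le C_2R,$$
$$|F_{c'}-F_c-\sigma_iw_i|\le\zeta R\qquad\text{on arc }i.$$

*Proof:* See Appendix E. ∎

*Proof of Theorem 5.1:* See Appendix F. ∎

## VI. Performance Analysis

We examine the guarantee on two examples. No simulations are reported.

First let $\mathbf M^{-1}=\mathbf 1\mathbf 1^T+N^{-2}I$, which has diagonal spread 1. The matrix $C=I$ is optimal for the relaxation. From this solution, Algorithm 4 of [1] with $M=4$ draws independent uniform fourth roots of unity. By Cook and Nguyen [21, Corollary 1.5], for odd $N\to\infty$ the worst case value of $S_c$ is then of order $1/N$ in probability. The relaxation has value at least $N$. Any fixed number of such draws therefore attains a fraction of order $N^{-2}$, whereas Theorem 2.2(i) gives a constant fraction for each fixed $\gamma>1$.

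The second example shows that a hypothesis on $\mathbf M$ is needed in (3).

**Proposition 6.1:** For $n\ge2$ and $N=n^n$, there is $\mathbf M\succ0$ with $v_{\rm SDP}\ge n$ for which the value of (2) is at most $(1+\pi)^2\gamma+1$.

*Proof:* Take $\mathbf M^{-1}=aa^T+I/N$, where $a$ is the indicator vector of $\{n,n^2,\dots,n^n\}$. For a feasible code, put $U_i(\theta)=\sum_{l\le i}c_{n^l}e^{jn^l\theta}$ and $\theta_1=0$. For $i\ge2$, choose $\theta_i$ within $\pi/n^i$ of $\theta_{i-1}$ so that the $i$-th term points opposite to $U_{i-1}(\theta_{i-1})$. Then
$$|U_i(\theta_i)|\le\max\big(|U_{i-1}(\theta_{i-1})|,\sqrt\gamma\big)+\frac{\pi\sqrt\gamma}{n-1}.$$
Hence $|U_n(\theta_n)|\le(1+\pi)\sqrt\gamma$. Finally, $S_c(\theta_n/2\pi)=|U_n(\theta_n)|^2+1$. ∎

## VII. Conclusions

For long codes and bounded diagonal spread, the robust design problems of [1] have a constant approximation bound in polynomial time. This holds for every phase alphabet when $\gamma>1$, and for continuous phases or large fixed alphabets when $\gamma=1$. Under (4), the unimodular codes can also obey a similarity constraint. In the scalar case, codes exist that are flat from both sides.

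The proofs give very small values of $\delta$, because they exponentiate large constants. They do not cover exactly unimodular codes over small alphabets, and in particular they do not cover signs. Whether two-sided flatness holds for vector coefficients also remains open.

## Appendix

### A. Proof of Proposition 3.1

We have $E\|u\|^2=1$ and $E\|a\|^2=\mu\operatorname{tr}(PA)\in[\mu/2,\mu]$. The fourth moment formula for complex Gaussian variables gives
$$E\|a\|^4\le2(E\|a\|^2)^2,\qquad E\sum_k|a_k|^4\le\frac{2K\mu^2}N,\qquad E\|\langle f_\beta,u\rangle\|_4^4\le2K\mu^2.$$
By the Paley–Zygmund inequality, $\|a\|^2\ge\mu/4$ with probability at least $1/8$. Each of $\|u\|^2$, $\|a\|^2$, $\sum|a_k|^4$ and $\|\langle f_\beta,u\rangle\|_4^4$ exceeds 64 times its mean with probability at most $1/64$. So with probability at least $1/16$, the lower bound holds and none of these four events occurs.

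In that case, the indices with $|a_k|^2>1024K\mu/N$ contribute at most $\mu/8$ to $\|a\|^2$. Call the other indices good. Since $N\ge8K$, a greedy procedure divides all indices into at most eight groups, each with $\sum\|v_k\|^2\le1/4$. In one group the good indices have $\sum|a_k|^2\ge\mu/64$. Take these as $\mathcal J$. The bound for the complement $\mathcal I$ follows from (6). ∎

### B. Proof of Proposition 3.2

We use three facts about a standard Gaussian vector $\xi$.

- **Correlation inequality [14].** For closed convex symmetric sets $Q_i$, $\Pr(\xi\in\bigcap Q_i)\ge\prod\Pr(\xi\in Q_i)$.
- **Transportation inequality [15].** Applied to the law of $\xi$ conditioned on $Q$, it gives $E\operatorname{dist}(\xi,Q)^2\le2\log(1/\Pr(\xi\in Q))$.
- **Poincaré inequality in $L^4$ [16].** For Lipschitz $F$, $E|F-EF|^4\le C\,E\|\nabla F\|^4$ with $C$ absolute.

*Part (a).* The map $\omega\mapsto\langle f_{d^\pm(\omega)},h\rangle$ is an $L^2$-valued trigonometric polynomial of degree at most $N$. Thus (a) follows from (9) and (1).

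*Part (b).* Condition on $b$ and $\xi_{\mathcal J}$, which determine $Q$. For $y=\xi_{\mathcal I}$ we have $E\|H_y(\omega)\|^2\le1$. By (5), (6) and (7),
$$N\,E\|\langle f_{d^\pm},H_y\rangle\|_2^2\le N\mu\|f_{d^\pm}\|_2^2\lesssim1.$$
So each of the $24N$ constraints in (9) fails with probability $\lesssim B^{-2}$. For large $B$, the first two facts give
$$E\|y^\star-\xi_{\mathcal I}\|^2\lesssim N/B^2,\tag{12}$$
with a constant independent of $B$.

By orthogonality,
$$m=\sum_{k\in\mathcal I}\|\Pi v_k\|^2\varphi(x_k^0)\overline{y_k^\star}.$$
Let $m'$ be the same sum with $\xi_k$ in place of $y_k^\star$. Gaussian integration by parts gives
$$E[\varphi(x_k^0)\overline{\xi_k}]=\tfrac18E[\varphi'(x_k^0)\cos\Re\xi_k].$$
This number is the same for all $k$. Its modulus is at least $\frac\varepsilon8(e^{-1/4}-\frac18)\ge\frac\varepsilon{16}$, because $|\varphi'(x^0_k)-\varphi'(0)|\le\varepsilon/8$.

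Hence $|Em'|\ge\varepsilon/64$. The variance of $m'$ is $\lesssim1/N$. By Cauchy–Schwarz and (12), $E|m-m'|\lesssim1/B$. We can therefore fix $B$ so that $|m|\ge\varepsilon/128$ with probability at least $0.9$.

*Part (c).* The entries of $c^0$ are independent and bounded. Their mean vector is a multiple of $\beta$, with a factor of modulus at most 1. Expanding fourth moments gives
$$E\|f_{c^0}\|_4^4\lesssim1,\qquad E\|\langle f_{c^0},u\rangle\|_4^4\lesssim\|\langle f_\beta,u\rangle\|_4^4+\|a\|^4\lesssim\mu^2.\tag{13}$$

Condition again on $b$ and $\xi_{\mathcal J}$, and let $Z(\theta)=\langle f_{c^0}(\theta),h(\theta)\rangle$. We claim that its conditional mean does not depend on $\theta$.

Since $f_{d^\pm(\omega)}(\theta)=f_{d^\pm(0)}(\theta\mp\omega)$, the set $Q$ is invariant under the unitary maps
$$y_l\mapsto e^{j(\alpha+l\omega)}y_l,\qquad\alpha\in\mathbb R,\ \ \omega\in\Gamma.$$
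These maps preserve the law of $\xi_{\mathcal I}$ and commute with projection onto $Q$. In particular $Ey_l^\star=0$, so $E[c_k^0\overline{y_l^\star}]=0$ for $k\in\mathcal J$. For distinct $k,l\in\mathcal I$, take $\omega=2\pi/(8N)$ and $\alpha=-k\omega$. This fixes $\xi_k$ and multiplies $y_l^\star$ by a number other than 1, so again $E[c_k^0\overline{y_l^\star}]=0$. Only the terms with $k=l$ remain in $EZ(\theta)$, which proves the claim. Call this mean $\bar m$.

By (6), both $\Pi f_{c^0}(\theta)$ and $h(\theta)$ are $\sqrt\mu$-Lipschitz functions of $\xi_{\mathcal I}$. Here we use that projection onto a convex set is 1-Lipschitz. Since $Z=\langle\Pi f_{c^0},h\rangle$ and $h$ is bounded,
$$\|\nabla Z(\theta)\|\lesssim\sqrt\mu\,(1+\|f_{c^0}(\theta)\|)$$
almost everywhere. Apply the Poincaré inequality, integrate in $\theta$, remove the conditioning and use (13). This gives $E\|Z-\bar m\|_4^4\lesssim\mu^2$.

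As $m$ is the average of $Z$ over $\theta$, we have $\|Z-m\|_4\le2\|Z-\bar m\|_4$. By Markov's inequality, (c) holds with probability at least $0.9$.

*Part (d).* In the phase case, define $\kappa>0$ by $|Ee^{2j\varepsilon x_k^0}|=1-2\kappa$. Then $|Eg_2(\theta)|\le1-2\kappa$. The terms of $g_2$ are independent and of size $\lesssim1/N$. Hoeffding's inequality on $\Gamma$ and (1) give $\|g_2-Eg_2\|_\infty\le\kappa$ with probability $1-o(1)$.

In the amplitude case, the terms of $\langle f_{c^0},u\rangle$ are independent, centered and bounded by $2|a_k|$. The same argument gives the stated bound with probability $1-o(1)$. A union bound completes the proof. ∎

### C. Proof of Proposition 3.3

For now let $\kappa\le1/2$ be arbitrary. If $D$ is empty, take $x^1=x^0$. Otherwise let $\omega_1,\dots,\omega_n$ be a maximal subset of $D$ with mutual distances at least $1/(8N)$. Within distance $1/(16N)$ of each of these points, $|g_2(2\omega)|\ge3/8$. Since $\|g_2\|_2^2\lesssim1/N$, we get $n\le n_0$ for a constant $n_0$ independent of $\kappa$.

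Let $\omega\in D$, and choose $l$ with $|\omega-\omega_l|<1/(8N)$. Regard $k$ as a random index with probabilities $|w_k|^2/W\lesssim1/N$. The unimodular variable $(w_k^2/|w_k|^2)e^{2jk\omega}$ has variance $1-|g_2(2\omega)|^2\le2\kappa$, and the same holds at $\omega_l$. The quotient of these two variables is $e^{2jk(\omega-\omega_l)}$, so its variance is at most $8\kappa$.

On the other hand, $k$ has variance $\gtrsim N^2$, so the quotient has variance $\gtrsim N^2|\omega-\omega_l|^2$. Hence $|\omega-\omega_l|\lesssim\sqrt\kappa/N$. Fix $\kappa$ so that this distance is at most $1/(8n_0^2N)$.

At $\theta=\omega$, (8) gives $\Phi_1+j\Phi_2=1$. So for each $l$ there is a test vector $t_l$ whose response $\Phi^{l}$ has $|\Phi^l(\omega_l)|\ge1/2$. Draw $\alpha_l$ independently and uniformly from $[-1,1]$, and put $\Phi=\sum_l\alpha_l\Phi^l$. Conditioning on the other coefficients shows that
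$$\Pr\big(|\Phi(\omega_l)|<1/(4n)\big)\le1/(2n).$$
Thus, with probability at least $1/2$, $|\Phi(\omega_l)|\ge1/(4n)$ for all $l$. Since $|\Phi'|\le nN$, we then have $|\Phi|\ge1/(8n)$ on $D$.

Set $x^1=x^0+c_1\mu\sqrt N\sum_l\alpha_lt_l$. By (7), a small constant $c_1>0$ ensures $|x_k^1-x_k^0|\le1/4$. As $\varphi$ is affine, $z$ changes by exactly $c_1\mu\sqrt N\,\Phi$. Its previous value was $\lesssim\sqrt{\mu\log N}$. This is $o(\mu\sqrt N)$, because $\mu\ge c_*N^{-1/2}$. ∎

### D. Proof of Proposition 3.4

Implied constants in this proof are independent of $L$ and $\sigma$.

*Step 1: properties of $G$.* From the definition of $\chi''$,
$$\chi(2y)\le8\chi(y),\qquad\chi'(y)^2\le2\chi(y)\le y_+^2,\qquad\chi'(y)\ge(y-\tfrac12)_+.$$
Also $\|X\|+|z|_\sigma-2\le2(\|X\|-\frac12)$. Therefore
$$8\chi(\|X\|-\tfrac12)\le G(X)\le8(\|X\|-\tfrac12)_+^2,\qquad\|\nabla G\|^2\lesssim G.\tag{14}$$
In particular $G\ge0$. The function $G$ is $C^2$, since both of its terms vanish for $\|X\|\le1/2$.

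Write $z=|z|\zeta$ with $|\zeta|=1$. The second derivative of $|z|_\sigma$ in a direction $\Delta_1\in\mathbb C$ is
$$\frac{|\Delta_1|^2}{|z|_\sigma}-\frac{(\Re(\bar z\Delta_1))^2}{|z|_\sigma^3}\ \ge\ \frac{(\Im(\bar\zeta\Delta_1))^2}{|z|_\sigma}.$$
The functions $\chi$ and $\|X\|$ are convex, $\chi$ is nondecreasing, and the Hessian of $\chi(\|X\|-\frac12)$ is at most $2I$. So for $\Delta\in\mathbb C^4$ with first entry $\Delta_1$,
$$\nabla^2G(X)[\Delta,\Delta]\le32\|\Delta\|^2-\frac{(\|X\|-3)_+}{|z|_\sigma}(\Im(\bar\zeta\Delta_1))^2.\tag{15}$$

*Step 2: the size of $\Psi(0)$.* The vector $X$ is an affine function of the code. Let $X[y]$ be its increment when $y$ is added to the code. Bernstein's inequality gives
$$\|X[y]\|_2\lesssim\|\langle f_y,u\rangle\|_2+\|\langle f_y,h\rangle\|_2\lesssim\|f_y\|_2.\tag{16}$$
For $d=d^{(i)}(\omega)$, Proposition 3.1 and (7) give $\|\langle f_d,u\rangle\|_2^2=\sum|a_kd_k|^2\lesssim1/N$. Together with Proposition 3.2(a) and the first inequality in (16), this yields
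$$\|X[d^{(i)}(\omega)]\|_2^2\lesssim1/N.\tag{17}$$

Write $X(\cdot\,;0)=X_0+X_1$, where $X_0$ belongs to the code $c^0$. Proposition 3.2 and Bernstein's inequality give $\|X_0\|_4^4\lesssim\mu^2$. In the phase case $X_1=0$. In the amplitude case, Proposition 3.3 and (17) give $\|X_1\|_2^2\lesssim\mu^2$. By (14), $G(X_0+X_1)\lesssim\|X_0\|^4+\|X_1\|^2$ pointwise. Hence $\Psi(0)\lesssim\mu^2$.

From now on let $s$ satisfy the two hypotheses. The first one and (14) imply
$$\|\nabla G(X)\|_2\lesssim\mu,\qquad\|s\|^2\lesssim N\mu/L.\tag{18}$$
Passing from $0$ to $s$ changes $z$ by $\lesssim\|s\|\|a\|\lesssim\mu\sqrt{N/L}$. For large $L$, Proposition 3.3 therefore gives $|z|\gtrsim\mu\sqrt N\ge c_*$ on $D$. It remains to prove (10) at each $\omega\notin D$.

*Step 3: second derivatives along the test vectors.* Fix $\omega\notin D$ and let $t=t^{(i)}(\omega)$. Denote by $\dot c$ and $\ddot c$ the first two derivatives of $c(s+\alpha t)$ at $\alpha=0$. The derivative of $c_k$ with respect to $s_k$ is $\tau_k+O(|s_k|)$, and its second derivative is bounded. Thus
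$$\dot c=d^{(i)}(\omega)+e,\qquad|e_k|\lesssim|s_k||t_k|,\qquad|\ddot c_k|\lesssim t_k^2.$$
By (7) and (18), $\|e\|^2\lesssim1$ and $\max_k|\ddot c_k|\lesssim1/(N\mu)$. Using (5) and (16)–(18), we obtain
$$\|X[\dot c]\|_2^2\lesssim\frac1N,\qquad\|\nabla G(X)\|_2\,\|X[\ddot c]\|_2\lesssim\frac1N.$$
The penalty term in $\Psi$ has second derivative $2L\mu\|t\|^2/N\lesssim L/N$. The Hessian hypothesis gives $t^T\nabla^2\Psi\,t\ge-\mu\|t\|^2/N$, where $\mu\|t\|^2\lesssim1$.

Let $\Delta^{(i)}=\langle f_{\dot c},u\rangle$. Combine these estimates with the chain rule and (15), and sum over $i=1,2$. The result is
$$\int_0^{2\pi}\frac{(\|X\|-3)_+}{|z|_\sigma}\sum_{i=1}^2\big(\Im(\bar\zeta\Delta^{(i)})\big)^2\,d\theta\lesssim\frac LN.\tag{19}$$

Suppose $|\theta-\omega|\le\kappa/(4N)$. Then $|g_1(\theta-\omega)|\ge1-\kappa/4$. Since $\omega\notin D$, also $|g_2(\theta+\omega)|\le1-3\kappa/4$. By (8),
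$$\sum_{i=1}^2\big(\Im(\bar\zeta\Phi_i)\big)^2=\frac14\Big|\bar\zeta g_1(\theta-\omega)-\zeta\,\overline{g_2(\theta+\omega)}\Big|^2\ge\frac{\kappa^2}{16}.$$
Moreover,
$$|\Delta^{(i)}-\Phi_i|\le\sum_k|e_ka_k|\lesssim\frac1N\sum_k|s_k|\lesssim L^{-1/2}.$$
Fix $L$ large enough for Step 2, and so that this error is at most $\kappa/16$. The sum in (19) is then at least $\kappa^2/64$ for these $\theta$. We conclude that
$$N\int_\omega^{\omega+\kappa/(4N)}\frac{(\|X\|-3)_+}{|z|_\sigma}\,d\theta\le C_1,\tag{20}$$
where $C_1\ge1$ depends only on $K$ and $\varepsilon$. In particular, it does not depend on $\sigma$.

*Step 4: the pointwise bound.* Suppose $|\rho(\omega)|>10$. Let $\Omega$ be the longest interval starting at $\omega$, of length at most $\kappa/(4N)$, on which $|\rho|\ge6$. On $\Omega$ we have $\|X\|-3\ge\|X\|/2$, so (20) gives
$$N\int_\Omega\frac{\|X\|}{|z|_\sigma}\,d\theta\le2C_1.\tag{21}$$
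The derivative of $\log|z|_\sigma$ is at most $N\|X\|/|z|_\sigma$ in absolute value. Hence $|z|_\sigma\le e^{2C_1}|z(\omega)|_\sigma$ throughout $\Omega$.

Next, $N\int_\Omega\|X\|\,d\theta\ge\kappa$. Indeed, either $\Omega$ has full length and $\|X\|\ge6$ on it, or $|\rho|$ falls from above 10 to 6, so that $\int_\Omega|\rho'|\,d\theta\ge4$. Substituting both facts into (21) gives
$$|z(\omega)|_\sigma\ge\frac{\kappa e^{-2C_1}}{2C_1}.$$
Choose $\sigma$ to be half of the right side. Then $|z(\omega)|\ge|z(\omega)|_\sigma-\sigma\ge\sigma$, which proves (10). ∎

### E. Proof of Proposition 5.3

Let $\Lambda\ge8$ be a large integer. Implied constants are independent of $\Lambda$. Take a prime $p\in[\Lambda N,2\Lambda N]$, and put $n=\lfloor N/\Lambda\rfloor$ and $g(\theta)=\sum_k|a_k|^2e^{jk\theta}$.

*The classes.* The sum of $|g|^2$ over the multiples of $2\pi/p$ is at most $pK/N$. Averaging over $q\in\{1,\dots,p-1\}$ gives a $q$ with
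$$\sum_{0<|i|<n}|g(2\pi iq/p)|^2\le4K/\Lambda.\tag{22}$$
Cut the sequence $2\pi iq/p$, $0\le i<p$, into consecutive blocks of $n$ terms, the last possibly shorter. There are at most $4\Lambda^2+1$ blocks. Each block gives a class, consisting of the arcs of radius $\pi/p$ around its points.

*The correction.* Let $\theta_0,\theta_1,\dots$ be the centers of one class, in order. For signs $\sigma_i$, define
$$U_k=\sum_i\sigma_iw_ie^{-jk\theta_i},\qquad t_k=2\Re\big(\overline{jc_ka_k}\,U_k\big).$$
Then
$$V(\theta):=\sum_kjc_ka_kt_ke^{jk\theta}=\sum_i\sigma_i\big[w_ig(\theta-\theta_i)-\overline{w_i}G_c(\theta+\theta_i)\big].$$
Put also $\tilde V(\theta)=\sum_kc_k^2a_k^2t_ke^{jk\theta}$. Consider four families of linear forms in the signs:

1. $V(\theta)/R$, for $\theta\in\Gamma$;
2. $\sqrt N\,\tilde V(\theta)/R$, for $\theta\in\Gamma$;
3. $\sqrt\Lambda\,(V(\theta_i)-\sigma_iw_i)/R$, for the centers $\theta_i$ of the class;
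4. $(R\sqrt n)^{-1}\sum_i\sigma_iw_ie^{ji\psi}$, for the $8n$ multiples $\psi$ of $2\pi/(8n)$.

In each family, the coefficients of any one sign have sum of squared moduli $\lesssim1$. For the first two families this follows from Parseval's identity, because one sign contributes Fourier coefficients $\lesssim R/N$ to $V$ and $\lesssim R/N^{3/2}$ to $\tilde V$. For the third it follows from $g(0)=1$, (22) and $n\|G_c\|_\infty^2\lesssim1/\Lambda$. For the fourth the sum is at most 8.

Apply Lemma 5.2 to the real and imaginary parts of all the forms together. With (1), used at degree $n$ for the fourth family, we get signs such that
$$\|V\|_\infty+\sqrt N\|\tilde V\|_\infty\lesssim R,\qquad|V(\theta_i)-\sigma_iw_i|\lesssim\frac R{\sqrt\Lambda},\qquad\max_k|U_k|\lesssim R\sqrt n.$$
The last bound uses that the centers form an arithmetic progression. It gives $\max_k|t_k|\le\eta$ for some positive $\eta\lesssim R/\sqrt\Lambda$.

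*Return to the unit circle.* By Lemma 4.1, round $t$ to $t'\in\{\pm\eta\}^N$ while changing $V$ and $\sqrt N\tilde V$ by $\lesssim\eta$. Define
$$c_k'=c_k\frac{1+jt_k'}{\sqrt{1+\eta^2}},\qquad\text{so that}\qquad|c_k'|=1,\quad(c_k')^2=c_k^2\,\frac{1-\eta^2+2jt_k'}{1+\eta^2}.$$
Since $c$ is admissible,
$$\|F_{c'}-F_c-V\|_\infty+\sqrt N\|G_{c'}-G_c-2j\tilde V\|_\infty\lesssim\eta.$$
This proves the first assertion, with $C_2$ independent of $\Lambda$. By Bernstein's inequality, $V$ varies by $\lesssim R/\Lambda$ on each arc. Thus $|F_{c'}-F_c-\sigma_iw_i|\lesssim R/\sqrt\Lambda$ on arc $i$. Choosing $\Lambda$ large in terms of $K$ and $\zeta$ gives the second assertion. ∎

### F. Proof of Theorem 5.1

A *sweep* applies Proposition 5.3 to each class in turn, with radii $R_{l+1}=\zeta R_l/(4C_2)$. The steps after step $l$ change $F_c$ by at most $\zeta R_l/3$ in total. Suppose that at step $l$ we can choose $w_i$ so that
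$$|F_c\pm w_i|\ge2\zeta R_l\qquad\text{for both signs}\tag{23}$$
on some subset of arc $i$. Then $|F_c|\ge\zeta R_l/2$ on that subset at the end of the sweep.

We make two sweeps, starting from the initial code of Section V. In each we take $R_1\le1/(4C_2)$, so all codes remain admissible.

*First sweep.* Take $\zeta=1/8$. Choose $w_i=0$ if $|F_c(\theta_i)|\ge R_l/2$, and $w_i=R_l$ otherwise. Then (23) holds at the center $\theta_i$. The number of classes is bounded, so afterwards $|F_c|\ge2\delta_0$ at all centers, for some $\delta_0=\delta_0(K)>0$. Call these centers *anchors*. Consecutive anchors are at most $1/N$ apart.

*Second sweep.* Take $R_1=\min(1,\delta_0)/(20C_2)$. Then $|F_c|\ge\delta_0$ at the anchors throughout the sweep. We show that (23) can be met on whole arcs, for a $\zeta$ depending only on $K$. Fix a step, its radius $R$, and an arc.

For $w\in\{0,4R,4jR\}$ and $0\le t\le6R$, consider
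$$T(\theta)=|F_c(\theta)-w|^2-t^2.$$
This is a trigonometric polynomial of degree at most $N$. It is bounded by a constant $C(K)$ on the real axis, and it is at least $\delta_0^2/2$ at every anchor. Its entire extension is therefore bounded by $C(K)e^{N|\Im\theta|}$.

The arc lies within $2/N$ of an anchor. Jensen's formula on the disc of radius $4/N$ around that anchor shows that $T$ has at most $p_0$ zeros on the arc. The constant $p_0=p_0(K)\ge1$ is independent of $R$ and $\zeta$.

Taking $w=0$ and $t=2R$, we see that the part of the arc where $|F_c|<2R$ has at most $p_0+1$ components. Integrating the zero count over $t$ shows that $|F_c-4R|$ and $|F_c-4jR|$ each have total variation at most $6Rp_0$ on that part. On the disc of radius $2R$, the gradients of the distances to $4R$ and to $4jR$ are uniformly linearly independent, because the line through these two points has distance $2\sqrt2R$ from the origin. So the curve traced by $F_c$ on that part has length $O(p_0R)$.

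The $2\zeta R$-neighborhood of this part of the curve, together with its reflection through the origin, has area $O(p_0\zeta R^2)$. If $\zeta$ is a small absolute multiple of $1/p_0$, this is less than $\pi R^2$. We can then choose $w_i$ outside both sets with $|w_i|\le R$. It satisfies (23) where $|F_c|<2R$. Elsewhere on the arc, $|F_c\pm w_i|\ge R$, so (23) holds there too.

After the second sweep, $|F_c|$ lies between a positive constant depending on $K$ and $C_0\sqrt K+1$ on the whole circle. Finally apply Algorithm 2, with $F_c$ as the only polynomial to be preserved. It multiplies $F_c$ by $\cos(\pi/M)$ and adds a uniform error $O(\sqrt K/M)$. For $M\ge M_0(K)$, both bounds persist with adjusted constants. ∎

## References

[1] A. De Maio, Y. Huang, M. Piezzo, S. Zhang, and A. Farina, "Design of Optimized Radar Codes with a Peak to Average Power Ratio Constraint," *IEEE Trans. Signal Processing*, vol. 59, 2011.

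[2] A. De Maio, Y. Huang, and M. Piezzo, "A Doppler Robust Max-Min Approach to Radar Code Design," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[3] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation Bounds for Quadratic Optimization with Homogeneous Quadratic Constraints," *SIAM J. Optimization*, vol. 18, 2007.

[4] J. E. Littlewood, "On Polynomials $\sum^n\pm z^m$, $\sum^ne^{\alpha_mi}z^m$, $z=e^{\theta i}$," *J. London Math. Soc.*, vol. 41, 1966.

[5] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires," *Bull. London Math. Soc.*, vol. 12, 1980.

[6] J. Beck, "Flat Polynomials on the Unit Circle: Note on a Problem of Littlewood," *Bull. London Math. Soc.*, vol. 23, 1991.

[7] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe, and M. Tiba, "Flat Littlewood Polynomials Exist," *Annals of Mathematics*, vol. 192, 2020.

[8] OpenAI, "Ultraflat Real Littlewood Polynomials," preprint, github.com/openai/math, October 2026.

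[9] T. Bang, "A Solution of the 'Plank Problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.

[10] K. Ball, "The Complex Plank Problem," *Bull. London Math. Soc.*, vol. 33, 2001.

[11] F. Nazarov, "The Bang Solution of the Coefficient Problem," *St. Petersburg Math. J.*, vol. 9, 1998.

[12] T. Rothvoss, "Constructive Discrepancy Minimization for Convex Sets," *SIAM J. Computing*, vol. 46, 2017.

[13] S. K. Donaldson, "Symplectic Submanifolds and Almost-Complex Geometry," *J. Differential Geometry*, vol. 44, 1996.

[14] T. Royen, "A Simple Proof of the Gaussian Correlation Conjecture Extended to Some Multivariate Gamma Distributions," *Far East J. Theoretical Statistics*, vol. 48, 2014.

[15] M. Talagrand, "Transportation Cost for Gaussian and Other Product Measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[16] G. Pisier, "Probabilistic Methods in the Geometry of Banach Spaces," *Lecture Notes in Mathematics*, vol. 1206, Springer, 1986.

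[17] J. Spencer, "Six Standard Deviations Suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[18] S. Lovett and R. Meka, "Constructive Discrepancy Minimization by Walking on the Edges," *SIAM J. Computing*, vol. 44, 2015.

[19] S. Guo, E. X. Fang, and J. Lu, "Vector Balancing via Directional Total Variation," arXiv:2609.11189, 2026.

[20] S. R. Karingula and S. Lovett, "An Elementary Proof of the Komlós Conjecture," arXiv:2609.20979, 2026.

[21] N. A. Cook and H. H. Nguyen, "Universality of the Minimum Modulus for Random Trigonometric Polynomials," *Discrete Analysis*, 2021; arXiv:2101.07203.
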